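# On the strong Chvátal rank of matrices arising from bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, the largest strong Chvátal rank of a totally half-modular matrix with at most $n$ columns: it is $\Theta(n^3)$. This order is attained by incidence matrices of bipartite graphs with some columns doubled, a class in which Del Pia, Musitelli and Zambelli characterized rank at most 1 by a single excluded minor. When at most $k$ columns are doubled, $8\le k\le n$, the largest rank in this class is $\Theta(kn^2)$. Two doubled columns already allow rank $\Omega(n)$.

*Keywords:* Integer programming, strong Chvátal rank, Edmonds-Johnson property, totally half-modular matrices, network flows

## 1. Introduction

For a rational polytope $P\subseteq\mathbb R^n$ and a row vector $a$, let $h_P(a):=\max\{ax: x\in P\}$, with value $-\infty$ if $P=\emptyset$. The *Chvátal closure* $P'$ consists of the points satisfying $ax\le\lfloor h_P(a)\rfloor$ for all $a\in\mathbb Z^n$. We write $P^{(t)}$ for the $t$-th iterated closure and $P_I$ for the convex hull of $P\cap\mathbb Z^n$. The least $t$ with $P^{(t)}=P_I$ is the *Chvátal rank* of $P$ [1].

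The *strong Chvátal rank* of an integral matrix $A$ is the largest Chvátal rank of a polytope
$$\{x:\ b\le Ax\le c,\ \ l\le x\le u\} \tag{1}$$
with $b,c,l,u$ integral. It is finite [4], and it vanishes precisely when $A$ is totally unimodular. When it is at most 1, the matrix has the *Edmonds-Johnson property* (*EJ property*).

The classical matrices with the EJ property [8, 11] are *totally half-modular*: they are integral, and $2S^{-1}$ is integral for every nonsingular square submatrix $S$. Gerards and Schrijver conjectured that two excluded minors, $A_3$ and $A_4$, characterize the EJ property among such matrices. Del Pia [6] recently disproved this. The conjecture does hold, by a theorem of Del Pia, Musitelli and Zambelli [7], for totally half-modular matrices obtained by doubling columns of a $\{0,\pm1\}$-matrix with at most two nonzeros per column. There the only excluded minor is
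$$A_3=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix}.$$

We ask how much of that theorem survives when $A_3$ is allowed. Integer feasibility then becomes $\mathcal{NP}$-hard [3], so a constant bound on the rank is not to be expected. For totally half-modular matrices in general, the stable set examples of Chvátal, Cook and Hartmann [2] give a lower bound linear in the number $n$ of columns. The general upper bound derived from [4] is $(n\Delta)^{O(n^2)}$, where $\Delta$ is the largest absolute subdeterminant (see [9]). For polytopes in the 0/1 cube the worst case is $\Theta(n^2)$. The lower bound is due to Rothvoss and Sanità [14], and the upper bound to Del Pia [5], who removed a logarithmic factor from the bound of Eisenbrand and Schulz [10].

We show that the matrices of [7] can require a cubic number of rounds, and that this is the worst case for all totally half-modular matrices. For a graph or digraph $G$ and $F\subseteq E(G)$, let $A(G,F)$ be the incidence matrix of $G$, with rows indexed by nodes, in which the columns in $F$ are doubled. A totally unimodular matrix with some columns doubled is totally half-modular. In particular, $A(G,F)$ belongs to the class of [7] when $G$ is bipartite.

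**Theorem 1.** *There is a constant $\gamma>0$ such that the following hold for all sufficiently large $n$.*

*(i) For every $k$ with $8\le k\le n$, there are a bipartite graph $G$ with at most $n$ edges and a set $F$ of at most $k$ edges such that $A(G,F)$ has strong Chvátal rank at least $\gamma kn^2$.*

*(ii) There are a bipartite graph $G$ with at most $n$ edges and a set $F$ of two edges such that $A(G,F)$ has strong Chvátal rank at least $\gamma n$.*

**Theorem 2.** *A totally half-modular matrix with $n$ columns has strong Chvátal rank $O(n^3)$. If it is obtained from a totally unimodular matrix by doubling at most $k$ columns, $1\le k\le n$, then its strong Chvátal rank is $O(kn^2)$.*

All implied constants in this paper are absolute. Thus Theorem 1(i) is optimal up to a constant factor throughout its range.

The number two in Theorem 1(ii) is also optimal. If $G$ is bipartite and $|F|\le1$, the subdeterminants of $A(G,F)$ are at most 2 in absolute value. The minor operations of [7] preserve this bound, and $\det A_3=4$. Hence $A(G,F)$ has the EJ property by [7, Theorem 1].

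For $2\le k\le7$ our bounds leave the worst case between $\Omega(n)$ and $O(n^2)$. Our graphs are explicit except for one string of bits, whose existence is proved by counting.

The lower bound follows the method of Rothvoss and Sanità [14], in which a fractional point approaches a face of $P_I$ whose normal is hard to approximate by short integral vectors. Here such a face must be built from flow constraints alone. Moreover, each doubled column must slow the approach throughout the network. Encoding linear equations by several flows in one network goes back to Itai [12]. The upper bound combines the induction on faces and scales of [10] with proximity arguments from [4, 13].

### 1.1. Digraphs and doubled arcs

We work with digraphs, whose incidence matrices have $+1$ at the tail and $-1$ at the head of each arc. Row $v$ of $A(G,F)x$ is then the net outflow at $v$, where an arc $f\in F$ carries $2x_f$ units.

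**Theorem 3.** *Let $m$ be sufficiently large.*

*(i) For every integer $K\ge1$, there are a digraph $G$ with $O(m+K)$ arcs and a set $F$ of $8K$ pairwise node-disjoint arcs such that $A(G,F)$ has strong Chvátal rank $\Omega(Km^2)$.*

*(ii) There are a digraph $G$ with $O(m)$ arcs and a set $F$ of two node-disjoint arcs such that $A(G,F)$ has strong Chvátal rank $\Omega(m)$.*

To deduce Theorem 1, color the tails of the arcs in $F$ red and all other nodes blue. Subdivide each monochromatic arc by a node of the opposite color, impose flow conservation there, and give both halves the bounds of the original arc. No arc of $F$ is subdivided. A polytope $P$ of the form (1) changes only by duplication of coordinates. The result is unimodularly equivalent to $P\times\{0\}$, so it has the same rank.

Now negate the blue rows, and then the nonpositive columns. This gives the matrix of an undirected bipartite graph, with at most twice as many columns and the same number of doubled ones. It remains to take $m=\lfloor n/C\rfloor$ for a large constant $C$, and $K=\min\{\lfloor k/8\rfloor,m\}$.

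Section 2 contains the facts on Chvátal closures that we need. Section 3 constructs the pairs $(G,F)$, and Section 4 studies integral objective functions on them. Theorem 3 is proved in Section 5 and Theorem 2 in Section 6.

## 2. Chvátal closures

The closure of a rational polytope $P$ is a rational polytope, and every face $\Phi$ of $P$ satisfies
$$\Phi^{(t)}=P^{(t)}\cap\Phi \tag{2}$$
(see [15, Section 23.1]). The first lemma adapts the argument of [14].

**Lemma 4.** *Let $P$ be a rational polytope, $\bar x\in P_I$, $d$ an integral vector, and $\varepsilon_0,\Lambda,L>0$. Assume that*

*a) $\bar x+\varepsilon d\in P\setminus P_I$ whenever $0<\varepsilon\le\varepsilon_0$;*

*b) $h_{P_I}(a)-a\bar x\ge\min\{\varepsilon_0\,ad,\ \Lambda\}$ for every integral $a$ with $1\le ad\le L$.*

*Then $P$ has Chvátal rank at least $\Lambda\ln(\varepsilon_0L/\Lambda)$.*

*Proof.* Let $\varepsilon_t:=\varepsilon_0(1+1/\Lambda)^{-t}$ and $x^t:=\bar x+\varepsilon_td$. We show by induction that $x^t\in P^{(t)}$ as long as $\varepsilon_t\ge\Lambda/L$. This suffices by a), since $\varepsilon_t\ge\varepsilon_0\exp(-t/\Lambda)$.

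The case $t=0$ is part of a). Let $t\ge1$ and let $a$ be integral. We must show that $ax^t\le\lfloor h_{P^{(t-1)}}(a)\rfloor$. This is clear if $ax^t\le h_{P_I}(a)$. Otherwise
$$\varepsilon_t\,ad>h_{P_I}(a)-a\bar x\ge0,$$
so $ad\ge1$. It follows that $\varepsilon_t\,ad>\Lambda$: use b) if $ad\le L$, and use $\varepsilon_t\ge\Lambda/L$ if $ad>L$. Therefore $ax^{t-1}-ax^t=\varepsilon_t\,ad/\Lambda>1$. Since $x^{t-1}\in P^{(t-1)}$, the required inequality follows. $\square$

The rest of this section is needed only for Theorem 2. Let $A$ be totally half-modular with $n$ columns, and write (1) as $P=\{x:Mx\le\beta\}$, where $M$ consists of the rows of $A,-A,I,-I$.

A *basis* is a nonsingular $n\times n$ submatrix of $M$. Up to signs and permutations it has the form $\left(\begin{smallmatrix}S&T\\0&I\end{smallmatrix}\right)$ with $S$ a submatrix of $A$, so its inverse is half-integral. Also, every subdeterminant of $M$ is at most $2^n$ in absolute value. Indeed, for a nonsingular $r\times r$ submatrix $S$ of $A$, the integers $\det S$ and $\det(2S^{-1})$ have product $2^r$.

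**Lemma 5.** *Let $\Phi$ be a nonempty face of $P$, and let $Q\subseteq\Phi$ be a rational polytope that meets no proper face of $\Phi$. Then $Q'\subseteq P_I$.*

*Proof.* If the affine hull of $\Phi$ has no integral point, then some integral linear form takes a constant fractional value on $\Phi$ [15, Corollary 4.1a], and $Q'=\emptyset$. Otherwise, after an integral translation, the affine hull contains $0$.

Let $I_\Phi$ index the inequalities tight throughout $\Phi$, so that $\beta_i=0$ for $i\in I_\Phi$. For $i\notin I_\Phi$ we have $h_Q(M_i)<\beta_i$, hence $M_ix\le\beta_i-1$ on $Q'$. Thus $Q'$ lies in
$$\{x:\ M_ix=0\ \ (i\in I_\Phi),\quad M_ix\le2\lfloor\beta_i/2\rfloor\ \ (i\notin I_\Phi)\}.$$
This polytope is contained in $P$. It is integral, because its right-hand sides are even and bases have half-integral inverses. $\square$

**Lemma 6.** *(i) If $P_I=\emptyset$, then $P^{(n+1)}=\emptyset$.*

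*(ii) Let $\Phi$ be a face of $P$, let $a\in\mathbb Z^n$, and let $\alpha>h_{P_I}(a)$ be an integer. Suppose that $ax\le\alpha$ on $\Phi^{(t)}$, and that $ax\le h_{P_I}(a)$ on $\Psi^{(t)}$ for every proper face $\Psi$ of $\Phi$. Then $ax\le\alpha-1$ on $\Phi^{(t+2)}$.*

*Proof.* (i) By induction on $d$, every face $\Phi$ of dimension $d$ has $\Phi^{(d+1)}=\emptyset$. Indeed, by (2) and the inductive hypothesis, Lemma 5 applies to $Q=\Phi^{(d)}$.

(ii) By (2), the face $Q:=\{x\in\Phi^{(t)}:ax=\alpha\}$ of $\Phi^{(t)}$ meets no proper face of $\Phi$. Lemma 5 gives $Q'\subseteq P_I\cap Q=\emptyset$. By (2) again, $ax<\alpha$ on the polytope $\Phi^{(t+1)}$. One more round gives the statement. $\square$

Put $\kappa:=k$ if $A$ is as in the second statement of Theorem 2, and $\kappa:=2n$ otherwise. The two cases of the next proof follow [4] and [13], respectively.

**Lemma 7.** *For every vertex $v$ of $P$ and every integral $z\in P$, there is an integral $z'\in P$ such that $Mz'$ lies componentwise between $Mv$ and $Mz$, and $\|M(z'-v)\|_\infty\le\kappa$.*

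*Proof.* For a vector $y$, let $C(y)$ be the pointed cone of all $g$ such that each entry of $Mg$ is zero or has the sign of the corresponding entry of $My$.

Scale each extreme ray $g$ of $C(z-v)$ so that $\|Mg\|_\infty=2$. Then $Bg$ is twice a signed unit vector for some basis $B$, so $g$ is integral. Write $z-v=\sum_j\lambda_jg_j$ with at most $n$ such rays and $\lambda_j\ge0$. The point $z':=z-\sum_j\lfloor\lambda_j\rfloor g_j$ proves the lemma for $\kappa=2n$.

Now let $A=\hat AD$, where $\hat A$ is totally unimodular and $D$ is diagonal, with at most $k$ diagonal entries equal to 2 and the others equal to 1. Let $\hat M$ consist of the rows of $\hat A,-\hat A,I,-I$. Each row of $M$ is the corresponding row of $\hat MD$ or half of it. By total unimodularity, $v$ belongs to the lattice $\Gamma:=D^{-1}\mathbb Z^n$.

Given $0\ne y\in\Gamma$, take an extreme ray $g$ of $C(y)$ with $\|\hat MDg\|_\infty=1$. Total unimodularity gives $g\in\Gamma$. Hence $y-g\in C(y)\cap\Gamma$ and $\|\hat MD(y-g)\|_1\le\|\hat MDy\|_1-1$. Repeating this step, we write $z-v$ as a sum of vectors $g\in C(z-v)\cap\Gamma$ with $\|Mg\|_\infty\le1$.

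The quotient $\Gamma/\mathbb Z^n$ is a vector space of dimension at most $k$ over $\mathbb F_2$. So, while more than $k$ summands remain, some nonempty subsum is integral and can be subtracted from $z$. The final point is the required $z'$. $\square$

## 3. Construction of $(G,F)$

We first build a network $H$ with many minimum-cost flows of each of the values $-2K$, $2K$ and $6K$. We then attach doubled arcs that force every integral solution to have one of these three values.

Fix integers $m\ge8$, $K\ge1$ and a vector $\sigma\in\{0,1\}^m$, to be chosen in Section 4. Define $\theta_1,\dots,\theta_{m+1}\in[0,1)$ by
$$\theta_{m+1}=0,\qquad\theta_{g+1}=2\theta_g-\sigma_g\quad(g=1,\dots,m).$$

**Nodes.** Each node $v$ of $H$ has a position $(X(v),Y(v))$, and we put $Z:=X+Y$. Distinct nodes may have the same position. There are nodes $O_g,U_g,T_g$ for $1\le g\le m+1$, and nodes $V_g,W_g,\bar O_g,\bar U_g,\bar T_g$ for $1\le g\le m$. For $1\le g\le m$, the *block* $B_g$ consists of the following eleven nodes, whose positions are given relative to the point $(g,g)$.

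| node | position | node | position | node | position |
|---|---|---|---|---|---|
| $O_g$ | $(0,1)$ | $U_g$ | $(\theta_g,1)$ | $T_g$ | $(1,1)$ |
| $\bar O_g$ | $(1,0)$ | $\bar U_g$ | $(1+\theta_{g+1},0)$ | $\bar T_g$ | $(2,0)$ |
| $O_{g+1}$ | $(1,2)$ | $U_{g+1}$ | $(1+\theta_{g+1},2)$ | $T_{g+1}$ | $(2,2)$ |
| $V_g$ | $(\sigma_g,\,1+\theta_g-\sigma_g)$ | $W_g$ | $(\theta_g,\,1+\theta_g-\sigma_g)$ | | |

Thus $B_g$ lies in the square $[g,g+2]^2$, and each node lies in at most two blocks. The recurrence for $\theta$ says that $Z(W_g)=Z(\bar U_g)$.

The remaining nodes, with absolute positions, are:

- $s$ at $(1,1)$ and $s'$ at $(m+2,m+2)$;
- $N_g$ at $(g,g+2)$ and $S_g$ at $(g+2,g)$, for $1\le g\le m$;
- $D_g$ at $(g,g)$, for $3\le g\le m$.

We use $D_1,D_2,N_{-1},N_0,S_{-1},S_0$ as further names for $s$. For $g\in\{m+1,m+2\}$, we use $D_g,N_g,S_g$ as further names for $s'$. Block $B_g$ has three pairs of *terminals*,
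$$(p^0_g,q^0_g):=(D_{g+2},D_g),\qquad(p^1_g,q^1_g):=(N_g,S_g),\qquad(p^2_g,q^2_g):=(D_g,D_{g+2}).$$

**Arcs.** The network has the following arcs, each included once:

- $uv$, for distinct nodes $u,v$ of a common block;
- $p^i_gv$ and $vq^i_g$, for $1\le g\le m$, $v\in B_g$ and $i=0,1,2$;
- the *crossing arcs* $N_gS_{g+2}$, for $-1\le g\le m$;
- the *special arcs* $S_gN_{g+2}$, for $-1\le g\le m$.

Special arcs have capacity $K$. All other arcs are *ordinary* and have capacity $2K$. Both $X$ and $Y$ are nondecreasing along every crossing or special arc.

**Costs.** Define potentials $\pi^0:=-X$, $\pi^1:=0$ and $\pi^2:=Y$. Special arcs have cost $0$, and an ordinary arc $uv$ has cost
$$w_{uv}:=\max_{i=0,1,2}\big(\pi^i(v)-\pi^i(u)\big). \tag{3}$$
An ordinary arc is *$i$-tight* if $i$ attains this maximum. Writing $\Delta$ for the increment along the arc, we have
$$\begin{aligned}
\text{0-tight}&\iff\Delta X\le0\ \text{ and }\ \Delta Z\le0,\\
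\text{1-tight}&\iff\Delta X\ge0\ \text{ and }\ \Delta Y\le0,\\
\text{2-tight}&\iff\Delta Y\ge0\ \text{ and }\ \Delta Z\ge0.
\end{aligned} \tag{4}$$
In particular, the arcs $p^i_gv$ and $vq^i_g$ with $v\in B_g$ are $i$-tight, and crossing arcs are 2-tight.

An *$i$-route* of $B_g$ is a path $p^i_g,v,q^i_g$ with $v\in B_g$, or a path $p^i_g,u,v,q^i_g$ where $u,v\in B_g$ and $uv$ is $i$-tight. Each block has at most $121$ $i$-routes.

An *$i$-selection* is obtained by choosing one $i$-route in each block and sending $K$ units along each chosen route. If $i\ge1$, we also send $K$ units along every special arc. If $i=2$, we further send $K$ units along every crossing arc.

**Lemma 8.** *Every $i$-selection is a feasible integral $s$–$s'$ flow of value $(4i-2)K$, and has minimum cost among the feasible flows of that value.*

*Proof.* Each arc lies in at most two chosen routes, and routes contain no crossing or special arcs. So the capacities are respected.

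For $i=0$, the routes form two walks from $s'$ to $s$. For $i=1$, the routes and the special arcs form two walks from $s$ to $s'$. For $i=2$, the routes form two such walks, and the special and crossing arcs form four more. This gives the values.

For flows $x$ of a given value, $wx$ differs by a constant from $w^ix$, where $w^i_{uv}:=w_{uv}-\pi^i(v)+\pi^i(u)$. On ordinary arcs $w^i\ge0$, with equality on those used by an $i$-selection. On special arcs we have $w^0=\Delta X\ge0$, $w^1=0$ and $w^2=-\Delta Y\le0$. These arcs are empty for $i=0$ and saturated for $i=2$. Hence an $i$-selection minimizes every term of $w^ix$ subject to the capacities. $\square$

We now define two pairs $(G,F)$. In each case, $P$ is the polytope given by nonnegativity, the capacities, and prescribed values of $A(G,F)x$. These values are $0$ unless stated otherwise.

The arcs called *control arcs* below have cost $0$ and variables in $[0,1]$. Each $f\in F$ is a control arc, and it is adjacent to exactly four other arcs: two control arcs entering its tail and two leaving its head. Consequently:
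$$\text{at an integral point of }P\text{, these four arcs all have value }x_f. \tag{5}$$

**First construction.** Add to $H$ nodes $\rho_1,\rho_2$, and nodes $\alpha^i_j,\beta^i_j$ for $i=1,2$ and $1\le j\le4K$. For $i=1,2$, add as control arcs those of the directed path
$$\rho_i,\ \alpha^i_1,\ \beta^i_1,\ \alpha^i_2,\ \beta^i_2,\ \dots,\ \alpha^i_{4K},\ \beta^i_{4K},\ \rho_{3-i},$$
together with all arcs $s'\alpha^i_j$ and $\beta^i_js$. Add one more control arc $\rho_2\rho_1$. Let $F$ consist of the $8K$ arcs $\alpha^i_j\beta^i_j$. Prescribe net outflow $-2K$ at $s$ and $2K$ at $s'$. Denote by $y_i$ the variable of $\alpha^i_1\beta^i_1$.

By (5), at an integral point all control arcs added for the index $i$ have value $y_i$. The arc $\rho_2\rho_1$ has value $y_1-y_2\ge0$. Thus $(y_1,y_2)$ is $(0,0)$, $(1,0)$ or $(1,1)$, and we say that the point is in *state* $0$, $1$ or $2$, respectively. In state $i$, the remaining constraints require exactly a feasible $s$–$s'$ flow of value $(4i-2)K$ in $H$. Let $\mathcal X_i$ be the family of points in state $i$ given by the $i$-selections, indexed by the choices of routes.

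**Second construction.** Take $K=1$ and delete the crossing and special arcs from $H$. For $i=0,1,2$, add nodes $s_i,s'_i$ and ordinary arcs $s_ip^i_g$ and $q^i_gs'_i$ for $1\le g\le m$. Put $\pi^i(s_i):=-2(m+2)$ and $\pi^i(s'_i):=2(m+2)$, and let the other two potentials vanish at $s_i$ and $s'_i$. Define the new costs by (3). All potentials on $H$ are at most $m+2$ in absolute value, so the arcs added for the index $i$ are $i$-tight.

For $i=1,2$, add nodes $\alpha^i,\beta^i$ and control arcs
$$s_0\alpha^i,\quad s'_i\alpha^i,\quad\alpha^i\beta^i,\quad\beta^is_i,\quad\beta^is'_0.$$
Let $F:=\{\alpha^1\beta^1,\alpha^2\beta^2\}$, with variables $y_1,y_2$. Prescribe net outflow $1$ at $s_0$ and $-1$ at $s'_0$.

No arc enters $s_0$, so (5) gives $y_1+y_2\le1$ at integral points. We call $(0,0)$, $(1,0)$ and $(0,1)$ states $0$, $1$ and $2$. In state $i$, the ordinary arcs must carry a unit flow from $s_i$ to $s'_i$. For each $g$ and each $i$-route of $B_g$, extend the route to a path from $s_i$ to $s'_i$ and send one unit along it. Let $\mathcal X_i$ be the resulting family of at most $121m$ points in state $i$.

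**Lemma 9.** *In both constructions, every member of $\mathcal X_i$ minimizes $w$ over the integral points of $P$ in state $i$.*

*Proof.* For the first construction this is Lemma 8. In the second, the reduced costs $w^i$ are nonnegative on all ordinary arcs, and vanish on those used by members of $\mathcal X_i$. $\square$

## 4. Doubling sequences

The cost $w$ gives all $i$-routes of a block the same length. We show that an integral vector which nearly does so must nearly reproduce the recurrence for $\theta$.

For $\varphi,\psi\in\mathbb Z^{m+1}$, define the *defect*
$$\operatorname{def}(\varphi,\psi):=|\varphi_{m+1}|+\sum_{g=1}^m\Big(|\psi_{g+1}-\psi_g|+|\varphi_{g+1}-2\varphi_g+\sigma_g\psi_g|\Big). \tag{6}$$
Given $a\in\mathbb Z^{E(G)}$, let $e_{g,i}(a)$ be the difference between the largest and the smallest $a$-length of an $i$-route of $B_g$. Put $e_g(a):=\max_ie_{g,i}(a)$. For two nodes $u,v$ of a block, write $a[u,v]:=a_{uv}+a_{vu}$.

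**Lemma 10.** *Let $a\in\mathbb Z^{E(G)}$, $\varphi_g:=a[O_g,U_g]$ and $\psi_g:=a[O_g,T_g]$. Then $\operatorname{def}(\varphi,\psi)\le44\sum_{g=1}^me_g(a)$.*

*Proof.* Fix $g$, and write $\xi\approx_j\xi'$ for $|\xi-\xi'|\le j\,e_g(a)$. For $v\in B_g$, let $\tilde\pi^i(v)$ be the entry of $a$ on the arc $p^i_gv$. If $u,v\in B_g$ and $uv$ is $i$-tight, then comparing the routes $p^i_g,u,v,q^i_g$ and $p^i_g,v,q^i_g$ gives
$$a_{uv}\approx_1\tilde\pi^i(v)-\tilde\pi^i(u). \tag{7}$$
Put $\tilde X:=\tilde\pi^1-\tilde\pi^0$, $\tilde Y:=\tilde\pi^2-\tilde\pi^1$ and $\tilde Z:=\tilde X+\tilde Y$. Let $u,v$ be distinct nodes of $B_g$.

**10.1.** *If $X(u)=X(v)$, then $\tilde X(u)\approx_2\tilde X(v)$. The same holds for $Y$ and for $Z$.*

The coordinate in question is the difference of two of the three potentials, and these two have the same increment along $uv$. On one of the arcs $uv$ and $vu$, their common increment is the maximum in (3). Apply (7) to that arc for both indices and subtract. $\diamond$

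**10.2.** *If $Y(u)=Y(v)$ and $X(u)\le X(v)$, then $a[u,v]\approx_2\tilde X(v)-\tilde X(u)$ and $a[u,v]\approx_2\tilde Z(v)-\tilde Z(u)$.*

By (4), the arc $uv$ is 1-tight and 2-tight, and $vu$ is 0-tight. Add the corresponding instances of (7). $\diamond$

We apply 10.1 and 10.2 to the positions in the table. First,
$$\begin{aligned}
\psi_{g+1}&\approx_2\tilde X(T_{g+1})-\tilde X(O_{g+1})\approx_4\tilde X(\bar T_g)-\tilde X(\bar O_g)\\
&\approx_2\tilde Z(\bar T_g)-\tilde Z(\bar O_g)\approx_4\tilde Z(T_g)-\tilde Z(O_g)\approx_2\psi_g .
\end{aligned}$$
Thus $\psi_{g+1}\approx_{14}\psi_g$. The first four steps, with $U_{g+1},\bar U_g,W_g$ in place of $T_{g+1},\bar T_g,T_g$, give
$$\varphi_{g+1}\approx_{12}\tilde Z(W_g)-\tilde Z(O_g).$$

The node $V_g$ has the $X$-coordinate of $O_g$ if $\sigma_g=0$, and that of $T_g$ if $\sigma_g=1$. Hence
$$\begin{aligned}
\tilde Z(W_g)-\tilde Z(V_g)&\approx_2\tilde X(W_g)-\tilde X(V_g)\\
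&\approx_4\big(\tilde X(U_g)-\tilde X(O_g)\big)-\sigma_g\big(\tilde X(T_g)-\tilde X(O_g)\big)\approx_4\varphi_g-\sigma_g\psi_g .
\end{aligned}$$
Since $Z(V_g)=Z(U_g)$, we also have
$$\tilde Z(V_g)-\tilde Z(O_g)\approx_2\tilde Z(U_g)-\tilde Z(O_g)\approx_2\varphi_g.$$
Altogether, $\varphi_{g+1}\approx_{26}2\varphi_g-\sigma_g\psi_g$.

Finally, $O_{m+1}$ and $U_{m+1}$ have the same position, so 10.1 and 10.2 give $|\varphi_{m+1}|\le4e_m(a)$. Summing these estimates proves the lemma. $\square$

From now on, $\delta:=1/100$.

**Lemma 11.** *For every $m\ge8$ there is $\sigma\in\{0,1\}^m$ such that*
$$\operatorname{def}(\varphi,\psi)\ge\delta\min\{|\psi_1|,m\}$$
*for all $\varphi,\psi\in\mathbb Z^{m+1}$ with $|\psi_1|\le2^{\delta m}$.*

*Proof.* Suppose that $\sigma$ fails, as witnessed by $(\varphi,\psi)$. Then $\psi_1\neq0$, and after negating both sequences we may assume $\psi_1\ge1$. The *record* of the witness consists of $\psi_1$ and the $2m+1$ integers whose absolute values are summed in (6).

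With $r:=\lfloor\delta m\rfloor$, the number of possible records is at most
$$2^{\delta m}\,2^r\binom{2m+1+r}{r}\le\Big(\frac{12\,\mathrm e}{\delta}\Big)^{\delta m}\le2^{m/8}.$$

Fix a record. It determines $\psi$, and $\frac45\psi_1<\psi_g<\frac65\psi_1$ for all $g$, since the defect is less than $\delta\psi_1$. It also determines $\varphi_{m+1}$ and the numbers $z_g:=\varphi_{g+1}-2\varphi_g+\sigma_g\psi_g$. By telescoping,
$$\sum_{g=1}^m2^{m-g}\psi_g\,\sigma_g\equiv\sum_{g=1}^m2^{m-g}z_g-\varphi_{m+1}\pmod{2^m}. \tag{8}$$

Let $J:=\lfloor m/4\rfloor$. For $0\le j<J$, the coefficient of $\sigma_{m-2j}$ in (8) is $\omega_j:=4^j\psi_{m-2j}$. For $j\le J$,
$$\sum_{j'<j}\omega_{j'}<\tfrac25\,\psi_14^j .$$
The right-hand side is less than $\omega_j$ when $j<J$, and less than $2^m$ when $j=J$. So the subset sums of $\omega_0,\dots,\omega_{J-1}$ are distinct modulo $2^m$. The record and the other $m-J$ bits therefore determine $\sigma$.

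It follows that at most $2^{m/8}\,2^{m-J}<2^m$ vectors $\sigma$ fail. $\square$

## 5. Proof of Theorem 3

Choose $\sigma$ as in Lemma 11. The two constructions of Section 3 have $O(m+K)$ and $O(m)$ arcs, respectively, and their sets $F$ are as required. We treat them together, putting $\eta:=K$ for the first and $\eta:=1/m$ for the second.

Let $\bar x^i$ be the average of the family $\mathcal X_i$, and let $\bar x:=\frac13(\bar x^0+\bar x^1+\bar x^2)\in P_I$. Let $d$ have entry $-1$ on the arcs $O_1T_1$ and $T_1O_1$, and $0$ elsewhere. We verify the hypotheses of Lemma 4 for
$$\varepsilon_0:=\frac{\delta\eta}{363\cdot44},\qquad\Lambda:=\varepsilon_0m,\qquad L:=2^{\delta m}.$$

**Claim 1.** *If $0<\varepsilon\le\varepsilon_0$, then $\bar x+\varepsilon d\in P\setminus P_I$.*

The arc $O_1T_1$ lies on a 1-route of $B_1$, and $T_1O_1$ lies on a 0-route. Hence $\bar x$ is at least $\eta/363$ on both. Since $A(G,F)d=0$ and $d\le0$, we have $\bar x+\varepsilon d\in P$.

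Suppose that this point is a convex combination of integral points of $P$. It has the same coordinates $(y_1,y_2)$ as $\bar x$, and the values of $(y_1,y_2)$ in the three states are affinely independent. So each state has total weight $1/3$ in the combination. Lemma 9 then gives $w(\bar x+\varepsilon d)\ge w\bar x$. However, (3) gives $wd=-1$, a contradiction. $\diamond$

**Claim 2.** *Every integral $a$ satisfies $h_{P_I}(a)-a\bar x\ge\frac{\eta}{363}\sum_ge_g(a)$.*

It suffices to show, for $i=0,1,2$, that
$$\max_{x\in\mathcal X_i}ax-a\bar x^i\ \ge\ \frac\eta{121}\sum_ge_{g,i}(a), \tag{9}$$
and to average over $i$.

In the first construction, the routes of different blocks are chosen independently. So the left-hand side of (9) is $K$ times the sum, over all blocks, of the largest $i$-route length minus the average one. The term of block $g$ is at least $e_{g,i}(a)/121$.

In the second construction, the left-hand side is the average, over at most $121m$ points $x'\in\mathcal X_i$, of the nonnegative numbers $\max_{x\in\mathcal X_i}ax-ax'$. For each $g$, the point given by a shortest $i$-route of $B_g$ contributes at least $e_{g,i}(a)$ to their sum. $\diamond$

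Now let $a$ be integral with $1\le ad\le L$, and define $\varphi,\psi$ as in Lemma 10. Then $\psi_1=-ad$. By Claim 2 and Lemmas 10 and 11,
$$h_{P_I}(a)-a\bar x\ \ge\ \frac{\eta}{363\cdot44}\operatorname{def}(\varphi,\psi)\ \ge\ \min\{\varepsilon_0\,ad,\ \Lambda\}.$$
By Lemma 4, the Chvátal rank of $P$ is at least
$$\varepsilon_0\,m\,(\delta m\ln2-\ln m),$$
which is $\Omega(\eta m^2)$ for large $m$. This is $\Omega(Km^2)$ for the first construction and $\Omega(m)$ for the second. $\square$

## 6. Proof of Theorem 2

We approximate a normal vector of $P_I$ by integral vectors at finer and finer scales. The number of rounds spent at a scale is proportional to the approximation error there, so we first bound the sum of these errors. This avoids the logarithmic loss of the plain scaling in [10]. For the 0/1 cube that loss was already removed in [5], and we claim no priority for this step.

Below, $\operatorname{dist}$ denotes the $\ell_1$-distance to $\mathbb Z^n$.

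**Lemma 12.** *Let $\mu\in\mathbb R^n$, $r_0>0$ and $r_j:=4^{-j}r_0$. Let $\lambda_j$ be the least $\lambda\ge1/r_j$ with $\operatorname{dist}(\lambda\mu)\le r_j\lambda$, and put $R_j:=r_j\lambda_j$. Then $1\le R_j\le n$, and for every $J\ge0$,*
$$\sum_{j=0}^JR_j\le3(J+1)+4n^2 .$$

*Proof.* The admissible values of $\lambda$ form a closed set containing $n/r_j$. This gives the existence of $\lambda_j$ and the bounds on $R_j$.

Fix $\zeta$ with $3\le\zeta\le n$. Let $I_\zeta:=\{j\le J:R_j>\zeta\}$ and $\tau_j:=\zeta/(2r_j)$. Consider the sums of the $\tau_j$ over two distinct subsets of $I_\zeta$. Let $\lambda$ be the absolute value of their difference, and let $j$ be the largest index lying in exactly one of the subsets.

Since $\sum_{j'<j}\tau_{j'}<\tau_j/3$, we have $\zeta/3<r_j\lambda<2\zeta/3$. Hence $1/r_j\le\lambda<\lambda_j$, and so $\operatorname{dist}(\lambda\mu)>r_j\lambda>\zeta/3$.

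Multiplying $\mu$ by the subset sums thus gives $2^{|I_\zeta|}$ points of $\mathbb R^n/\mathbb Z^n$ at pairwise distance more than $\zeta/3$. This torus can be partitioned into $\lceil3n/\zeta\rceil^n\le(4n/\zeta)^n$ cubes of diameter at most $\zeta/3$. Therefore $|I_\zeta|\le n\log_2(4n/\zeta)$, and
$$\sum_{j=0}^JR_j\le3(J+1)+\int_0^nn\log_2(4n/\zeta)\,d\zeta\le3(J+1)+4n^2.\qquad\square$$

Let $P$, $M$ and $\kappa$ be as in Section 2. We show that $P$ has rank $O(\kappa n^2)$, which proves both statements of Theorem 2. By Lemma 6(i), we may assume $P_I\ne\emptyset$. Write $h:=h_{P_I}$.

We use the following theorem of Cook et al. [4] (see [15, Theorem 17.4]). If an integral matrix $M$ with $n$ columns has all subdeterminants at most $\Delta$ in absolute value, then the integer hull of $\{x:Mx\le\beta\}$ is defined by inequalities whose normals are integral, with entries at most $n^{2n}\Delta^n$ in absolute value.

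Here we may take $\Delta=2^n$. Fix one such normal $a\ne0$. It suffices to show that $ax\le h(a)$ holds after $O(\kappa n^2)$ rounds.

Let $v$ be a vertex of $P$ maximizing $a$. By linear programming duality, there is a basis $B$ of inequalities tight at $v$ such that $2a=\mu B$ with $\mu\ge0$. The vector $\mu=2aB^{-1}$ is integral, and $\|\mu\|_1\le2^{O(n^2)}$ by Cramer's rule.

For $\xi\in\mathbb R^n_+$ and a polytope $Q\subseteq P$, define
$$f(\xi):=\xi Bv-h(\xi B)=\min_{z\in P\cap\mathbb Z^n}\xi B(v-z),\qquad\operatorname{gap}_Q(\xi):=h_Q(\xi B)-h(\xi B).$$
By Lemma 7, the minimum may be restricted to points $z$ for which all entries of $B(v-z)$ lie in $[0,\kappa]$. Also, $v$ maximizes $\xi B$ over $P$. Therefore
$$\operatorname{gap}_Q(\xi)\le f(\xi)\le\kappa\|\xi\|_1,\qquad|f(\xi)-f(\xi')|\le\kappa\|\xi-\xi'\|_1. \tag{10}$$

Apply Lemma 12 with $r_0:=\|\mu\|_1$. Let $J\ge0$ be least with $5\kappa r_J<1$, so that $J=O(n^2)$. Put
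$$\mathcal N_j:=\{\nu\in\mathbb Z^n_+:\ \|\nu-\lambda_j\mu\|_1\le4R_j\}.$$

**Claim 3.** *If $\operatorname{gap}_Q\le0$ on $\mathcal N_j$, then $\operatorname{gap}_Q(\xi)\le5\kappa r_j$ for every $\xi\ge0$ with $\|\xi-\mu\|_1\le r_j$.*

We may assume $Q\neq\emptyset$. Let $\nu^*\ge0$ be an integral point nearest to $\lambda_j\mu$, so that $\|\nu^*-\lambda_j\mu\|_1\le R_j$. The point $\lambda_j\xi$ lies in
$$\{y\ge0:\ \|y-\nu^*\|_1\le\lceil2R_j\rceil\}.$$
This polytope is integral, because its part in each orthant centered at $\nu^*$ is defined by integral bounds and one inequality with coefficients $\pm1$ and integral right-hand side. Its integral points belong to $\mathcal N_j$, since $\lceil2R_j\rceil\le3R_j$.

So $\lambda_j\xi$ is a convex combination $\sum_\nu\alpha_\nu\nu$ of points of $\mathcal N_j$, each within distance $5R_j$ of $\lambda_j\xi$. The function $\operatorname{gap}_Q-f$ maps $y$ to $h_Q(yB)-yBv$, so it is convex. By the hypothesis and (10),
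$$\operatorname{gap}_Q(\lambda_j\xi)\le\sum_\nu\alpha_\nu\big(f(\lambda_j\xi)-f(\nu)\big)\le5\kappa R_j .$$
Dividing by $\lambda_j$ proves the claim. $\diamond$

Let $\ell_j:=\lceil20\kappa R_j\rceil\le20\kappa n$. For $j\ge-1$, put
$$t(d,j):=40\kappa nd+2\sum_{i=0}^j\ell_i.$$

**Claim 4.** *Let $\Phi$ be a nonempty face of $P$ of dimension $d$, let $j\ge0$, and let $Q=\Phi^{(t(d,j))}$. Then $\operatorname{gap}_Q\le0$ on $\mathcal N_j$.*

We use induction on $d+j$. Let $\nu\in\mathcal N_j$ and $t:=t(d,j-1)$. We first show that $\operatorname{gap}_{\Phi^{(t)}}(\nu)\le\ell_j$.

For $j=0$ this follows from (10), since $\|\nu\|_1\le5R_0$. For $j\ge1$, we have $\|\nu/\lambda_j-\mu\|_1\le4r_j=r_{j-1}$. The inductive hypothesis and Claim 3 then give
$$\operatorname{gap}_{\Phi^{(t)}}(\nu)\le5\kappa r_{j-1}\lambda_j=20\kappa R_j\le\ell_j .$$

Next, $t=t(d,j)-2\ell_j\ge t(d-1,j)$. By induction, $\nu Bx\le h(\nu B)$ holds on $\Psi^{(t)}$ for every proper face $\Psi$ of $\Phi$. We may therefore apply Lemma 6(ii) to the integral vector $\nu B$, $\ell_j$ times in succession. After these $2\ell_j$ further rounds, the gap at $\nu$ is at most $0$. $\diamond$

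By Claim 4 with $\Phi=P$ and by Claim 3, the gap at $\mu$ is less than 1 after $t(n,J)$ rounds. Since $\mu B=2a$ is integral, one more round yields $ax\le h(a)$. Finally, $\ell_j\le21\kappa R_j$, so Lemma 12 gives
$$t(n,J)+1\le40\kappa n^2+42\kappa\big(3(J+1)+4n^2\big)+1=O(\kappa n^2).$$
This completes the proof of Theorem 2. $\square$

## References

[1] V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics*, 4:305–337, 1973.

[2] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

[3] M. Conforti, M. Di Summa, F. Eisenbrand, and L.A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research*, 34:194–209, 2009.

[4] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

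[5] A. Del Pia. A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210, 2026.

[6] A. Del Pia. The Gerards–Schrijver conjecture on the Edmonds–Johnson property is false. arXiv:2611.28580, 2026.

[7] A. Del Pia, A. Musitelli, and G. Zambelli. On matrices with the Edmonds-Johnson property arising from bidirected graphs. *Journal of Combinatorial Theory, Series B*, 130:49–91, 2018.

[8] J. Edmonds and E.L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5:88–124, 1973.

[9] F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.

[10] F. Eisenbrand and A.S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23:245–261, 2003.

[11] A.M.H. Gerards and A. Schrijver. Matrices with the Edmonds-Johnson property. *Combinatorica*, 6:365–379, 1986.

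[12] A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.

[13] J. Paat, R. Weismantel, and S. Weltge. Distances between optimal solutions of mixed-integer programs. *Mathematical Programming*, 179:455–468, 2020.

[14] T. Rothvoss and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65:212–220, 2017.

[15] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, Chichester, 1986.
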